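\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\one}{\mathbf 1}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\psca}[1]{\langle #1\rangle}
\newcommand{\Hstep}{$\mathbf H_{3,M}$}
\newcommand{\Hatt}{$\mathbf H_{\mathrm{att}}$}

\title{Admissible orders in viscosity schemes\\ for attracting nonexpansive mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X$ be a reflexive real Banach space with a uniformly G\^ateaux differentiable norm. Let $T_1,\dots,T_N$, $N\ge2$, be attracting nonexpansive self-mappings of a closed convex set with a common fixed point, and let $f$ be a contraction. We consider the scheme
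\[
x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)T_{\omega_n}x_n
\]
for an arbitrary order $\omega$, under the usual vanishing, divergence and regularity conditions on the steps. We show that it converges strongly to the viscosity solution for all such data if and only if the times at which some mapping has not been used for $L$ steps have an upper density, weighted by the steps, that tends to $0$ as $L\to\infty$. For constant $f$, the worst relative asymptotic error equals this limiting density up to a factor $3N$. The lower bound comes from two attracting mappings of $\ell^2$. For $N=2$ and $\alpha_n=1/(n+2)$, using $T_2$ at the squarefree times always succeeds. Using it at the prime times, or with gaps tending to infinity however slowly, can fail.
\end{abstract}

\section{Introduction and preliminaries}

Let $C$ be a nonempty closed convex subset of a real Banach space $X$, and write $\Fix T$ for the fixed point set of $T:C\to C$. A nonexpansive mapping $T$ is \emph{attracting} when
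\[
\norm{Tx-v}<\norm{x-v}\qquad\text{for all }v\in\Fix T,\ x\notin\Fix T.
\]
A mapping $f:C\to C$ is a \emph{$\kappa$-contraction} if it is Lipschitz with constant $\kappa\in[0,1)$.

We work in reflexive spaces with a uniformly G\^ateaux differentiable norm. The normalized duality mapping $J$ is then single valued and uniformly norm-to-weak$^\star$ continuous on bounded sets. This class contains the three classes ${\cal B}_{\rm us}$, ${\cal B}_{\rm rug}$ and ${\cal B}_{\rm rwsc}$ named by Chancelier \cite{ch}. For the last one, the uniform continuity of $J$ follows by extracting weakly convergent subsequences.

Given mappings $T_1,\dots,T_N$ with $F=\bigcap_i\Fix T_i\neq\emptyset$ and an \emph{order} $\omega\in\{1,\dots,N\}^{\N}$, we study
\begin{equation}\label{scheme}
x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)T_{\omega_n}x_n,\qquad x_0\in C.
\end{equation}
The intended limit is the point $p=\mathbf Q_F(f)$ determined by
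\begin{equation}\label{vi}
p\in F,\qquad \psca{f(p)-p,J(v-p)}\le0\quad\text{for all }v\in F.
\end{equation}

For one mapping, \eqref{scheme} is Halpern's iteration \cite{halpern,wittmann,st} in the viscosity form of Moudafi and Xu \cite{moudafi,xu}. Bauschke \cite{bauschke} proved convergence for the cyclic order, in Hilbert space and with $f$ constant, when the cyclic products of the $T_i$ have fixed point set $F$. Attracting mappings satisfy this condition \cite[Proposition 2.10]{bb}. Chancelier \cite[Example 4]{ch} derives the cyclic viscosity theorem in Banach spaces from a hypothesis $\mathbf H_{1,N}$, which compares the mappings used at two times a fixed distance apart. He also points to attracting mappings as the way to pass from fixed points of products to common fixed points. For a finite family of distinct mappings, however, $\mathbf H_{1,N}$ forces the order to be eventually periodic.

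Non-cyclic controls have been treated for strongly (quasi-)nonexpansive operators in Hilbert space; see for instance \cite{cegielski}. For those operators, a step that barely reduces the distance to a fixed point barely moves the iterate. The attracting property has no such uniformity. It is sufficient for arbitrary orders in finite dimension, in the unanchored iteration \cite{ekn}. We do not know of an earlier convergence theorem for \eqref{scheme} that covers all aperiodic orders with bounded gaps and all attracting mappings of an infinite-dimensional space.

Here we determine exactly how far periodicity can be weakened for attracting mappings. We attach to the order a number $\gamma\in[0,1]$, the density of its long gaps, and we bound the worst asymptotic error of \eqref{scheme} above and below by multiples of $\gamma$. The lower bound is the main point. It applies to \emph{every} order with $\gamma>0$, including orders that always succeed on compact sets.

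The upper bound uses Reich's convergence argument for the implicit path \cite{reich}, in the form given by Takahashi and Ueda \cite{tu}, and the Banach limit inequality of Shioji and Takahashi \cite{st}. We apply them on a space of functions of the order. The lower bound uses an orbit that drifts ever more slowly to weak zero, together with Kirszbraun's theorem. This device goes back to Genel and Lindenstrauss \cite{gl}; see also Bauschke and Tung \cite{bt}. We add a finite automaton that restarts the drift any number of times at negligible cost, and an extension lemma that produces attracting mappings.

Section \ref{secmain} contains the main theorem, followed by four examples. The first example proves the lower bound. The general lemmas are gathered in Section \ref{seclem}.

\section{Main theorem}\label{secmain}

We use two hypotheses. The first is the step condition of \cite{ch}. Its integer $M\ge1$ need not be related to $N$.

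\medskip\noindent
\Hstep: $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum_n\alpha_n=\infty$, and either $\sum_n|\alpha_{n+M}-\alpha_n|<\infty$ or $\alpha_{n+M}/\alpha_n\to1$.

\medskip\noindent
\Hatt: $X$ is reflexive with a uniformly G\^ateaux differentiable norm, $C\subset X$ is closed and convex, $T_1,\dots,T_N:C\to C$ are attracting nonexpansive mappings with $F\ne\emptyset$, and $f:C\to C$ is a $\kappa$-contraction.

\medskip
Under \Hatt, Lemma \ref{lempath} shows that \eqref{vi} has a unique solution. The steps define weights and an upper density on subsets of $\N$:
\[
\pi_{n,k}=\prod_{k<l\le n}(1-\alpha_l),\qquad w_{n,k}=\alpha_k\pi_{n,k},\qquad
\bar d(E)=\limsup_{n\to\infty}\sum_{k\in E,\ k\le n}w_{n,k}.
\]
We have $\sum_{k\le n}w_{n,k}=1-\pi_{n,-1}$, which tends to $1$. For $\alpha_n=1/(n+2)$ we get $w_{n,k}=1/(n+2)$, so $\bar d$ is the ordinary upper density. Let
\[
G_{i,L}=\{k\ge L-1:\ i\notin\{\omega_{k-L+1},\dots,\omega_k\}\},\qquad G_L=\bigcup_{i=1}^NG_{i,L}.
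\]
These sets decrease with $L$, so we can define
\[
\gamma_i=\lim_{L\to\infty}\bar d(G_{i,L}),\qquad \gamma=\lim_{L\to\infty}\bar d(G_L).
\]
Clearly $\max_i\gamma_i\le\gamma\le\sum_i\gamma_i$.

\begin{thm}\label{main}
Let $N\ge2$, let $\omega$ be any order, and assume \Hstep{} for some $M\ge1$.
\begin{enumerate}
\item[(i)] Under \Hatt, with $p=\mathbf Q_F(f)$, every sequence \eqref{scheme} satisfies
\[
\limsup_{n\to\infty}\norm{x_n-p}\le\frac{\gamma}{1-\kappa}\,\norm{f(p)-p}.
\]
\item[(ii)] There are attracting nonexpansive mappings $T_1,\dots,T_N$ of $\ell^2$ with $F=\{0\}$, and a unit vector $u$, such that for $f\equiv u$ and every $x_0$,
\[
\limsup_{n\to\infty}\norm{x_n}\ge\frac13\max_i\gamma_i\ge\frac{\gamma}{3N}.
\]
\end{enumerate}
\end{thm}

\begin{proof}
Part (ii) is Theorem \ref{thmex} below. For (i), put $u=f(p)$. Induction gives
$\norm{x_n-p}\le\max\{\norm{x_0-p},\norm{u-p}/(1-\kappa)\}$.
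Hence $\norm{x_{n+1}-T_{\omega_n}x_n}\to0$. For $\varepsilon>0$ let
\begin{equation}\label{phi}
\phi(x)=(\norm x^2+\varepsilon^2)^{1/2},\qquad \phi'(x)=J(x)/\phi(x).
\end{equation}
The function $\phi$ is convex, $1$-Lipschitz and increasing in $\norm x$, and $\phi'$ is its G\^ateaux derivative. Set $s_n=\phi(x_n-p)$ and $r_n=\psca{u-p,\phi'(x_{n+1}-p)}$. By convexity,
\begin{align*}
s_{n+1}&\le\phi\big((1-\alpha_n)(T_{\omega_n}x_n-p)\big)+\alpha_n\psca{f(x_n)-p,\phi'(x_{n+1}-p)}\\
&\le(1-\alpha_n)s_n+\alpha_n(\varepsilon+\kappa s_n+r_n).
\end{align*}
Iterating and taking upper limits, we obtain
\begin{equation}\label{rec}
(1-\kappa)\limsup_ns_n\le\varepsilon+\limsup_n\sum_{k\le n}w_{n,k}r_k.
\end{equation}
By Lemma \ref{lemmean}, the last term is at most $\gamma\norm{u-p}$. Since $\norm{x_n-p}\le s_n$, letting $\varepsilon\to0$ proves (i).
\end{proof}

\begin{cor}\label{cormain}
Let $N\ge2$ and assume \Hstep. The following properties of an order are equivalent.
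\begin{enumerate}
\item[(a)] $\gamma=0$.
\item[(b)] For all data satisfying \Hatt, the sequence \eqref{scheme} converges strongly to $\mathbf Q_F(f)$.
\item[(c)] For all attracting nonexpansive mappings of $\ell^2$ with $F\neq\emptyset$ and all constant $f$, the sequence \eqref{scheme} converges weakly to a point of $F$.
\end{enumerate}
\end{cor}

\begin{proof}
Theorem \ref{main}(i) shows that (a) implies (b), and (b) implies (c). Assume (c) and take the data of Theorem \ref{main}(ii). Then $x_n\rightharpoonup0$. The inequality
\[
\norm{x_{n+1}}^2\le(1-\alpha_n)\norm{x_n}^2+2\alpha_n\psca{u,x_{n+1}}
\]
then gives $x_n\to0$. Thus $\gamma=0$.
\end{proof}

\subsection{Example 1}

This example gives the lower bound. It needs no regularity of the steps.

\begin{thm}\label{thmex}
Let $\alpha_n\in(0,1)$ with $\sum_n\alpha_n=\infty$, let $\omega$ be an order, and fix $i\in\{1,\dots,N\}$. There are a separable Hilbert space $H$, a unit vector $u\in H$, and attracting nonexpansive mappings $A,B:H\to H$ with
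\[
\Fix A=\R_+u,\qquad \Fix B=\{0\},
\]
that have the following property. If $T_i=B$, $T_l=A$ for $l\ne i$, and $f\equiv u$, then every sequence \eqref{scheme} satisfies $\limsup_n\norm{x_n}\ge\gamma_i/3$.
\end{thm}

If $i$ occurs infinitely often in $\omega$, a strong limit of $(x_n)$ must be fixed by $B$. So in that case, when $\gamma_i>0$, the sequence has no strong limit at all.

The idea is to test $x_n$ against an approximate orbit of vectors of norm $3$, which acquire the component $u$ during each long run of $A$. When $B$ is applied, $u$ is exchanged for the indicator function of an interval, which then drifts to the right. The norm of this indicator strictly increases as it drifts, and this will let us make the mappings attracting. The interval is finally absorbed into a fixed one, so nothing accumulates when the cycle is repeated.

\paragraph{Time scales.}
We define integers $\tau_0<\tau_1<\cdots$ and write $\eta_j=1/(\tau_{j+1}-\tau_j)$. Start with $\tau_0=1$ and $\tau_1=3$. Given $\tau_j$ with $j\ge1$, use $\bar d(G_{i,\tau_j})\ge\gamma_i$ to choose $n_j\ge j$ such that
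\begin{equation}\label{nj}
\sum_{k\in G_{i,\tau_j},\ k\le n_j}w_{n_j,k}\ge\gamma_i-\frac1j.
\end{equation}
Then take $\tau_{j+1}$ so large that
\begin{equation}\label{etaj}
\eta_j\le\min\{\eta_{j-1},\ j^{-2}(n_j+1)^{-2}\}.
\end{equation}
For integers $t$ with $\tau_j\le t\le\tau_{j+1}$, $j\ge0$, put
\[
\theta_t=j+(t-\tau_j)\eta_j,\qquad I_t=[\theta_t,\theta_t+1].
\]
The sequence $(\theta_t)_{t\ge1}$ is strictly increasing, concave and unbounded. Also $I_{\tau_j}=[j,j+1]$.

Let $\rho$ be the measure on $[0,\infty)$ with density $2-e^{-x}$. Translating an interval to the right increases its measure, so $1<\rho(I_t)<\rho(I_{t+1})<2$. Moreover
\begin{equation}\label{overlap}
\rho(I_{s+1}\cap I_{t+1})\ge\rho(I_s\cap I_t)\qquad(s,t\ge1).
\end{equation}
Indeed, for $s\le t$, concavity shows that the translate of $I_s\cap I_t=[\theta_t,\theta_s+1]$ by $\theta_{t+1}-\theta_t$ lies in $I_{s+1}\cap I_{t+1}$.

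\paragraph{States.}
At \emph{level} $j\ge1$ the set of states is
\[
\Sigma_j=\{(s,c)\in\N^2:\ 1\le s\le\tau_j,\ 0\le c\le s\}.
\]
We call $s$ the \emph{age}. The state $(\tau_j,\tau_j)$ is called \emph{active}. We put $\chi(q)=1$ if $q$ is active and $\chi(q)=0$ otherwise. With $m^+=\min\{m+1,\tau_j\}$, the symbols $A$ and $B$ act on $q=(s,c)$ by
\[
q\cdot A=(s^+,c^+),\qquad
q\cdot B=\begin{cases}(s^+,0)&\text{if $q$ is not active},\\ (1,0)&\text{if $q$ is active}.\end{cases}
\]
Any $\tau_j$ consecutive symbols $A$ lead to the active state.

\paragraph{Vectors.}
Let $H$ be the orthogonal sum of $H_0=\R u\oplus L^2(\rho)$, where $\norm u=1$, and of spaces $H_j$, $j\ge1$. The space $H_j$ is the orthogonal sum of a separate copy of $L^2([j,j+1],\rho)$ and of the span of orthonormal vectors
\[
g_j,\qquad e_{j,c}\quad(0\le c\le\tau_j),\qquad m_{j,q}\quad(q\in\Sigma_j).
\]
Let $h_{j,s}\in H_j$ be the copy of the indicator of $I_s\cap[j,j+1]$. The notation $\one_E$ for $E\subset[0,\infty)$ refers to an element of $L^2(\rho)\subset H_0$. For $q=(s,c)\in\Sigma_j$ define
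\[
a_j(q)=\chi(q)u+\one_{I_s\cup[j,j+1]}+h_{j,s}+\sqrt2\,e_{j,c}+g_j+\beta_j(q)m_{j,q}.
\]
Without its last term, this vector has squared norm $\chi(q)+\rho(I_s)+\rho([j,j+1])+3<8$. We choose $\beta_j(q)>0$ so that $\norm{a_j(q)}=3$.

Put $\epsilon_j=\rho([j+1,j+1+\eta_j])$, so that $\epsilon_j\le2\eta_j\le1$. For $R\in\{A,B\}$ define
\[
b_j^R(q)=a_j(q\cdot R)+\one_{[j+1,j+1+\eta_j]}-\big(1-\sqrt{1-\epsilon_j}\big)g_j.
\]
Every set $I_s\cup[j,j+1]$ of level $j$ lies in $[0,j+1]$. Hence
\begin{equation}\label{samelevel}
\psca{b^R_j(q),b^R_j(q')}=\psca{a_j(q\cdot R),a_j(q'\cdot R)},\qquad
\norm{b_j^R(q)-a_j(q\cdot R)}\le2\sqrt{\eta_j}.
\end{equation}
Let ${\cal F}_R$ be the family of all pairs $(a_j(q),b_j^R(q))$, to which we add $(u,u)$ when $R=A$. Two lemmas about these families are given just after the next proof.

\begin{proof}[Proof of Theorem \ref{thmex}]
By Lemma \ref{lemgram}, we may apply the extension Lemma \ref{lemext} to ${\cal F}_R$. It gives a nonexpansive mapping $S_R$ with $S_R0=0$ such that
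\[
\psca{S_Rx,b}\ge\psca{x,a}\quad\text{for all $x\in H$ and }(a,b)\in{\cal F}_R.
\]
It also gives $\norm{S_Rx}<\norm x$ outside a set $K_R$, and Lemma \ref{lemK} shows that $K_A\cap H_0\subset\R_+u$ and $K_B\cap H_0\subset\{0\}$.

Let $D$ be the linear operator equal to the identity on $H_0$ and to $1-\eta_j$ times the identity on $H_j$. Define
\[
A=S_A\circ D,\qquad B=S_B\circ D.
\]
Both mappings are nonexpansive and fix $0$. Since $\norm{Dx}<\norm x$ for $x\notin H_0$, we have
\[
\norm{Ax}<\norm x\quad(x\notin\R_+u),\qquad \norm{Bx}<\norm x\quad(x\ne0).
\]
Thus $B$ is attracting with $\Fix B=\{0\}$. The pair $(u,u)$ gives $\psca{Ax,u}\ge\psca{x,u}$. Together with $\norm{Ax}\le\norm x$, this shows that $A$ fixes $\R_+u$. Expanding the squares gives $\norm{Ax-\lambda u}<\norm{x-\lambda u}$ for $\lambda\ge0$ and $x\notin\R_+u$. So $A$ is attracting with $\Fix A=\R_+u$.

We have $\norm{Da_j(q)-a_j(q)}\le3\eta_j$, and $D$ is self-adjoint. With \eqref{samelevel} this yields, for $R\in\{A,B\}$,
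\begin{equation}\label{test}
\psca{Rx,a_j(q\cdot R)}\ge\psca{x,a_j(q)}-5\sqrt{\eta_j}\,\norm x.
\end{equation}
The iterates satisfy $\norm{x_n}\le r:=\max\{1,\norm{x_0}\}$. Fix $j$ and any $q_0\in\Sigma_j$. Let $q_{n+1}=q_n\cdot B$ if $\omega_n=i$, and $q_{n+1}=q_n\cdot A$ otherwise. By \eqref{test}, the numbers $v_n=\psca{x_n,a_j(q_n)}$ satisfy
\[
v_{n+1}\ge\alpha_n\chi(q_{n+1})+(1-\alpha_n)v_n-5r\sqrt{\eta_j}.
\]
The state $q_{k+1}$ is active whenever $k\in G_{i,\tau_j}$. Iterating up to $n_j$ and using \eqref{nj} and \eqref{etaj}, we get
\[
3\norm{x_{n_j+1}}\ge v_{n_j+1}\ge\gamma_i-\frac1j-3r\,\pi_{n_j,-1}-\frac{5r}{j}.
\]
The right side tends to $\gamma_i$ as $j\to\infty$.
\end{proof}

\begin{lem}\label{lemgram}
If $(a,b)$ and $(a',b')$ belong to ${\cal F}_R$, then $\norm a=\norm b$ and $\psca{b,b'}\ge\psca{a,a'}$.
\end{lem}

\begin{proof}
The norms agree by \eqref{samelevel}. If one of the pairs is $(u,u)$, the inequality follows from $\chi(q\cdot A)\ge\chi(q)$. Otherwise the pairs come from states $q=(s,c)\in\Sigma_j$ and $q'=(t,c')\in\Sigma_{j'}$, with $j\le j'$.

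\emph{Equal levels.} If $q\cdot R=q'\cdot R$, then $\psca{b,b'}=9\ge\psca{a,a'}$. Suppose that $q\cdot R\ne q'\cdot R$, so that also $q\ne q'$. For distinct states of level $j$,
\begin{equation}\label{gram}
\psca{a_j(q),a_j(q')}=\rho([j,j+1])+1+\rho(I_s\cap I_t)+2\delta_{c,c'},
\end{equation}
where $\delta$ is the Kronecker symbol. By \eqref{samelevel}, we must show that \eqref{gram} does not decrease when $R$ acts on both states.

We have $\rho(I_{s^+}\cap I_{t^+})\ge\rho(I_s\cap I_t)$. This is \eqref{overlap} if $s,t<\tau_j$, and it is an inclusion of sets otherwise. Also, equal second coordinates stay equal under $A$, and they both become $0$ under $B$. This settles all cases except the one in which $R=B$ and one of the states is active. In that case $c\neq c'$, so the last term of \eqref{gram} increases by $2$, while the preceding term decreases by less than $2$.

\emph{Different levels.} Let $j<j'$ and $U=I_s\cup[j,j+1]\subset[0,j+1]$. Then
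\begin{equation}\label{cross}
\psca{a,a'}=\rho(U\cap I_t)+\chi(q)\chi(q').
\end{equation}
Let $\bar s$ and $\bar t$ be the ages of $q\cdot R$ and $q'\cdot R$, and let $\bar U=I_{\bar s}\cup[j,j+1+\eta_j]$. Then
\begin{equation}\label{crossout}
\psca{b,b'}\ge\rho(\bar U\cap I_{\bar t})+\chi(q\cdot R)\chi(q'\cdot R).
\end{equation}
If $t=\tau_{j'}$, the first term of \eqref{cross} vanishes, and we need only consider two active states. Then \eqref{cross} equals $1$. The right side of \eqref{crossout} is at least $1$ for $R=A$, and at least $\rho(I_1)>1$ for $R=B$.

If $t<\tau_{j'}$, then $\chi(q')=0$ and $\bar t=t+1$. It remains to prove that
\[
\rho(\bar U\cap I_{t+1})\ge\rho(U\cap I_t).
\]
For $t\ge\tau_{j+1}$ the right side is zero. For $\tau_j\le t<\tau_{j+1}$ we have $U\cap I_t=[\theta_t,j+1]$, and the translate of this interval by $\eta_j$ lies in $\bar U\cap I_{t+1}$. Finally let $t<\tau_j$. Then $I_t$ and $I_{t+1}$ lie in $[0,j+1]$, and
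\begin{equation}\label{incl}
[j,j+1]\cap I_t\subset[j,j+1]\cap I_{t+1}.
\end{equation}
There are three cases.
\begin{itemize}
\item If $s=\tau_j$, then $U=[j,j+1]\subset\bar U$, and \eqref{incl} suffices.
\item If $s<\tau_{j-1}$, then $\bar s=s+1$, and $I_s$ and $I_{s+1}$ lie in $[0,j]$. We add the inequalities given by \eqref{overlap} and \eqref{incl}.
\item If $\tau_{j-1}\le s<\tau_j$, then $U=[\theta_s,j+1]$ and $\bar U\supset[\theta_{s+1},j+1]$. With $m=\max\{s,t\}$ we have $U\cap I_t=I_m\cap I_t$ and $\bar U\cap I_{t+1}\supset I_{m+1}\cap I_{t+1}$. So \eqref{overlap} applies.\qedhere
\end{itemize}
\end{proof}

\begin{lem}\label{lemK}
Let $K_R$ be the set $K$ of Lemma \ref{lemext} for the family ${\cal F}_R$. Then $K_A\cap H_0\subset\R_+u$ and $K_B\cap H_0\subset\{0\}$.
\end{lem}

\begin{proof}
We use the notation of Lemma \ref{lemext}. Suppose that $a_{\lambda^k}\to x\in H_0$ and $E(\lambda^k)\to0$. Let $\ell_j^k$ be the total weight that $\lambda^k$ gives to level $j$. It is the coordinate of $a_{\lambda^k}$ along $g_j$, so
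\begin{equation}\label{mass}
\sum_j(\ell_j^k)^2\to0\qquad(k\to\infty).
\end{equation}
Fix an age $t$, and let $\ell^k_{j,t}\le\ell_j^k$ be the weight of the states of level $j$ and age $t$. Consider two states of age $t$ at different levels, both levels having $\tau_j>t$. By \eqref{cross} and \eqref{crossout}, their pairs satisfy
\[
\psca{b,b'}-\psca{a,a'}\ge\rho(I_{t+1})-\rho(I_t)>0.
\]
All the terms of $E(\lambda^k)$ are nonnegative. Therefore
\[
\big(\rho(I_{t+1})-\rho(I_t)\big)\Big[\Big(\sum_{j:\,\tau_j>t}\ell^k_{j,t}\Big)^2-\sum_{j:\,\tau_j>t}(\ell^k_{j,t})^2\Big]\le E(\lambda^k).
\]
With \eqref{mass}, this shows that $\sum_j\ell^k_{j,t}\to0$ for each $t$.

A bounded interval meets only finitely many of the sets $I_t$ and $[j,j+1]$. Hence the $L^2(\rho)$ component of $a_{\lambda^k}$ tends to zero uniformly on bounded intervals, and that of $x$ vanishes. All coordinates along $u$ are nonnegative, so $x\in\R_+u$.

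For $R=B$, two active states of different levels give $\psca{b,b'}-\psca{a,a'}\ge\rho(I_1)-1>0$. By the same argument, the total weight of the active states tends to zero. This weight is $\psca{a_{\lambda^k},u}$, so $x=0$.
\end{proof}

\subsection{Example 2}

If there is an $L$ such that any $L$ consecutive terms of $\omega$ contain every index, then $G_L$ is empty. So, under \Hatt{} and \Hstep, every order with bounded gaps gives strong convergence, whether or not it is periodic.

Now take $N=2$ and $\alpha_n=1/(n+2)$, and let $\omega_n=2$ exactly when $n$ belongs to a set $E$.

\emph{Squarefree times.} Let $E$ be the set of squarefree integers, which has unbounded gaps. The multiples of $4$ give $\gamma_1=0$. Fix an integer $P\ge2$, and let $L$ be the product of the squares of the primes up to $P$. Among $L$ consecutive integers, at least $L/2$ are divisible by none of these squares. If none of them is squarefree, they all lie in the set of integers divisible by the square of a prime larger than $P$. That set has upper density at most $1/P$. Double counting gives $\bar d(G_{2,L})\le2/P$. Hence $\gamma=0$, and \eqref{scheme} converges to $\mathbf Q_F(f)$ for all data satisfying \Hatt.

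\emph{Sparse times.} If $E$ has density zero, each $G_{2,L}$ has density one, so $\gamma_2=1$. Theorem \ref{thmex} then gives two attracting mappings with $F=\{0\}$ and $\limsup_n\norm{x_n}\ge1/3$. This applies to the primes. It also applies to every set whose gaps tend to infinity, however slowly.

\subsection{Example 3}

The failure at the prime times is an infinite-dimensional effect. The next proof adapts the compactness argument used for paracontractions in \cite{ekn}.

\begin{prop}
Assume \Hatt{} with $C$ compact, and let $\alpha_n\in(0,1)$ with $\sum_n\alpha_n=\infty$. Suppose that $\N$ is divided into consecutive blocks $[m_k,m_{k+1})$, that $\omega$ takes every value on each block, and that $\sum_{m_k\le n<m_{k+1}}\alpha_n\to0$. Then $x_n\to\mathbf Q_F(f)$.
\end{prop}

\begin{proof}
Write $d(x)$ for the distance from $x$ to $F$. We have $d(x_{n+1})\le d(x_n)+\alpha_n\operatorname{diam}C$, so $d(x_n)$ increases by at most $o(1)$ within a block. Let $\delta=\limsup_kd(x_{m_k})$. Pass to a subsequence of blocks along which $d(x_{m_{k+1}})\to\delta$ and $x_{m_k}\to\bar x$. Then $d(\bar x)=\delta$.

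Suppose that $\delta>0$. We may assume that the first mapping of the block which does not fix $\bar x$ is always the same $T_i$. Until it is applied, the iterates stay within $o(1)$ of $\bar x$. The next iterate is within $o(1)$ of $T_i\bar x$. Hence $\delta\le d(T_i\bar x)$. But the attracting property, applied to a point of $F$ nearest to $\bar x$, gives $d(T_i\bar x)<\delta$. This is a contradiction.

Thus $d(x_n)\to0$. By \eqref{vi} and compactness, $\limsup_nr_n\le0$ in the proof of Theorem \ref{main}. Inequality \eqref{rec} completes the proof.
\end{proof}

For $\alpha_n=1/(n+2)$, the order that uses $T_2$ at the prime times has such blocks, because the ratio of consecutive primes tends to $1$.

\subsection{Example 4}

For the cyclic order it is enough that the products of the mappings have fixed point set $F$. This weaker condition cannot replace the attracting property in Theorem \ref{main}(i), even when the gaps are bounded.

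Let $X=\mathbb C$ be the Euclidean plane and let $\vartheta=1/\sqrt2$. Let $T_1$ and $T_2$ be the rotations by the angles $-\vartheta$ and $1-\vartheta$. A product of $k\ge1$ of them is a rotation by an angle $m-k\vartheta$, with $m$ an integer. This angle is nonzero and algebraic, so $0$ is the only fixed point of the product.

Take $\omega_n=1+\lfloor(n+1)\vartheta\rfloor-\lfloor n\vartheta\rfloor$. Any four consecutive terms contain both indices. Writing $\{\cdot\}$ for the fractional part, $T_{\omega_n}$ is the rotation by $\{n\vartheta\}-\{(n+1)\vartheta\}$. For $f\equiv1$ and $x_0=0$ we obtain
\[
\operatorname{Re}x_{n+1}=\sum_{k\le n}w_{n,k}\cos\big(\{(k+1)\vartheta\}-\{(n+1)\vartheta\}\big).
\]
Therefore $\liminf_n|x_n|\ge\cos1>0$ whenever $\sum_n\alpha_n=\infty$.

\section{A collection of lemmas}\label{seclem}

The first lemma is the only place where the regularity of the steps is used.

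\begin{lem}\label{lemweights}
Assume \Hstep{} and let ${\cal U}$ be a free ultrafilter on $\N$. Then
\[
\Lambda(c_k)=\lim_{n,\,{\cal U}}\sum_{k\le n}w_{n,k}c_k
\]
defines a positive linear functional on bounded sequences. It satisfies $\Lambda(1)=1$, it vanishes on null sequences, and $\Lambda(c_{k+M})=\Lambda(c_k)$.
\end{lem}

\begin{proof}
For fixed $k$ we have $\pi_{n,k}\to0$. So $\sum_kw_{n,k}c_k\to0$ if $c_k\to0$, and $\sum_k\pi_{n,k}c_k\to0$ if $\sum_k|c_k|<\infty$. Only the invariance remains to be proved.

Put $\beta_k=\pi_{k+M,k}$, which is positive and tends to $1$. For $k\le n-M$,
\[
w_{n,k+M}-w_{n,k}=\beta_k^{-1}\big[\pi_{n,k}(\alpha_{k+M}-\alpha_k)+w_{n,k}(1-\beta_k)\big].
\]
Under either alternative of \Hstep, the sum of the absolute values of these differences tends to zero. The first $M$ and the last $M$ weights also tend to zero. Shifting the index of summation gives the result.
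\end{proof}

Let $\Omega=\{1,\dots,N\}^{\mathbb Z}$, with the product topology and the shift $(\sigma\xi)_k=\xi_{k+1}$. Let $\Omega_0$ be the shift-invariant open set of sequences in which every index occurs. For $M\ge1$ and $z:\Omega\to C$ define
\[
({\cal T}z)(\xi)=T_{\xi_0}T_{\xi_{-1}}\cdots T_{\xi_{-M+1}}\,z(\sigma^{-M}\xi).
\]
For $u\in C$ and $t\in(0,1)$, the contraction principle gives a unique continuous $z_t:\Omega\to C$ such that
\begin{equation}\label{path}
z_t=tu+(1-t){\cal T}z_t.
\end{equation}
If $v_0\in F$, then $z_t$ takes its values in $C'=\{x\in C:\norm{x-v_0}\le\norm{u-v_0}\}$, because this set contains $u$ and is invariant under each $T_i$.

\begin{lem}\label{lempath}
Assume \Hatt. For each $u\in C$ there is a unique $Qu\in F$ such that
\begin{equation}\label{sunny}
\psca{u-Qu,J(v-Qu)}\le0\qquad\text{for all }v\in F.
\end{equation}
The mapping $Q$ is nonexpansive, so \eqref{vi} has a unique solution, namely the fixed point of $Q\circ f$. If $\nu$ is a $\sigma^M$-invariant Borel probability measure with $\nu(\Omega_0)=1$, then $z_t\to Qu$ in $L^2(\nu;X)$ as $t\to0$.
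\end{lem}

\begin{proof}
The space $L^2(\nu;X)$ is reflexive because $X$ is \cite[Chapter IV]{du}. Write $\norm\cdot_2$ for its norm. The set ${\cal C}$ of its elements with values in $C'$ is convex and weakly compact, and ${\cal T}$ maps ${\cal C}$ nonexpansively into itself.

Let $\zeta$ be a bounded measurable $C$-valued fixed point of ${\cal T}$. By \eqref{path},
$z_t-\zeta=t(u-\zeta)+(1-t)({\cal T}z_t-{\cal T}\zeta)$.
Pairing with $J(z_t-\zeta)$ and integrating gives
\begin{equation}\label{basic}
\norm{z_t-\zeta}_2^2\le\int\psca{u-\zeta,J(z_t-\zeta)}\,d\nu.
\end{equation}

Take $t_k\to0$ and a free ultrafilter ${\cal V}$. Put $\Phi(z)=\lim_{k,{\cal V}}\norm{z_{t_k}-z}_2^2$, which is convex and continuous. Since $\norm{z_t-{\cal T}z_t}_2\to0$, we have $\Phi({\cal T}z)\le\Phi(z)$. So the set ${\cal M}$ of minimizers of $\Phi$ on ${\cal C}$ is nonempty, convex, weakly compact and ${\cal T}$-invariant. The same is true of the set ${\cal M}'$ of points of ${\cal M}$ nearest to the constant function $v_0$.

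For $z\in{\cal M}'$ we have $\norm{{\cal T}z-v_0}_2=\norm{z-v_0}_2$. The mappings are attracting, so for almost every $\xi$ the point $z(\sigma^{-M}\xi)$ is fixed by each of $T_{\xi_{-M+1}},\dots,T_{\xi_0}$. Thus ${\cal T}$ agrees on ${\cal M}'$ with the linear isometry $z\mapsto z\circ\sigma^{-M}$. By the Markov--Kakutani theorem it has a fixed point $\zeta\in{\cal M}'$. Since $\zeta=\zeta\circ\sigma^{-M}$, the point $\zeta(\xi)$ is almost surely fixed by $T_{\xi_k}$ for every $k\in\mathbb Z$. As $\nu(\Omega_0)=1$, we conclude that $\zeta(\xi)\in F$ almost surely.

Put $h=u-\zeta$. For $0<s<1$ we have $\Phi(\zeta)\le\Phi(\zeta+sh)$. The inequality $\norm{y-sh}^2\le\norm y^2-2s\psca{h,J(y-sh)}$, used pointwise, gives
\[
\lim_{k,{\cal V}}\int\psca{h,J(z_{t_k}-\zeta-sh)}\,d\nu\le0.
\]
For each $\xi$, the quantity
\[
\sup_{\norm y\le\operatorname{diam}C'}\big|\psca{h(\xi),J(y-sh(\xi))-J(y)}\big|
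\]
tends to zero with $s$. It is bounded, and it is measurable because it is a lower semicontinuous function of $h(\xi)$. By dominated convergence we may therefore set $s=0$ in the preceding inequality. Now \eqref{basic} shows that a subsequence of $(z_{t_k})$ converges to $\zeta$ in $L^2(\nu;X)$. Apply \eqref{basic} to a constant $v\in F$ and pass to the limit along this subsequence:
\begin{equation}\label{limit}
\norm{\zeta-v}_2^2\le\int\psca{u-v,J(\zeta-v)}\,d\nu\qquad(v\in F).
\end{equation}

First apply this with $M=N$, taking for $\nu$ the Dirac measure at the periodic repetition of $1,\dots,N$. Then $\zeta$ is a point of $F$, and \eqref{limit} is \eqref{sunny} with $Qu=\zeta$. Adding two instances of \eqref{sunny} gives
$\norm{Qu-Qu'}^2\le\psca{u-u',J(Qu-Qu')}$.
This proves that $Qu$ is unique and that $Q$ is nonexpansive.

For general $M$ and $\nu$, take $v=Qu$ in \eqref{limit}. Its right side is nonpositive by \eqref{sunny}, since $\zeta$ takes its values in $F$. Hence $\zeta=Qu$. The sequence $(t_k)$ was arbitrary, so $z_t\to Qu$.
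\end{proof}

The next lemma is a quantitative version, in the mean, of the hypothesis $\mathbf H_{2,p}$ of \cite{ch}.

\begin{lem}\label{lemmean}
Assume \Hatt{} and \Hstep. Let $(x_n)$ be a bounded sequence in $C$ with $\norm{x_{n+1}-T_{\omega_n}x_n}\to0$. Let $u\in C$ and $p=Qu$, and let $\phi$ be given by \eqref{phi}. Then $r_k=\psca{u-p,\phi'(x_{k+1}-p)}$ satisfies
\[
\limsup_{n\to\infty}\sum_{k\le n}w_{n,k}r_k\le\gamma\norm{u-p}.
\]
\end{lem}

\begin{proof}
Choose the ultrafilter in Lemma \ref{lemweights} so that $\Lambda(r_k)$ equals this upper limit. Extend $\omega$ arbitrarily to an element of $\Omega$. The formula
\[
\int\psi\,d\mu=\Lambda\big(\psi(\sigma^k\omega)\big)\qquad(\psi\text{ continuous on }\Omega)
\]
defines a $\sigma^M$-invariant probability measure. The complement of $\Omega_0$ is contained in the clopen set where some index is absent from $\xi_{-L+1},\dots,\xi_0$. That set has measure at most $\bar d(G_L)$. Hence
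\begin{equation}\label{bad}
\mu(\Omega\setminus\Omega_0)\le\gamma.
\end{equation}

Fix $t\in(0,1)$ and put
\[
y_k=x_{k+1},\quad Z_k=z_t(\sigma^k\omega),\quad W_k=T_{\omega_k}\cdots T_{\omega_{k-M+1}},\quad d_k=\phi(y_k-Z_k).
\]
Then $\norm{y_k-W_ky_{k-M}}\to0$. By \eqref{path},
\[
y_k-W_kZ_{k-M}=y_k-Z_k+\frac t{1-t}(u-Z_k).
\]
The convexity of $\phi$ and the nonexpansiveness of $W_k$ give
\begin{equation}\label{tele}
d_k+\frac t{1-t}\psca{u-Z_k,\phi'(y_k-Z_k)}\le\phi(y_k-W_kZ_{k-M})\le d_{k-M}+o(1).
\end{equation}

Let $\psi_L$ be the indicator of the clopen set where every index occurs among $\xi_{-L},\dots,\xi_L$. It increases to the indicator of $\Omega_0$ as $L\to\infty$. Multiply \eqref{tele} by $\psi_L(\sigma^k\omega)$, apply $\Lambda$, and use its invariance. With a constant $c$ bounding the $d_k$, we obtain
\begin{equation}\label{local}
\Lambda\big(\psi_L(\sigma^k\omega)\psca{u-Z_k,\phi'(y_k-Z_k)}\big)\le\frac ct\int|\psi_L\circ\sigma^M-\psi_L|\,d\mu.
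\end{equation}

The mapping $\phi'$ is bounded by $1$, and it is uniformly norm-to-weak$^\star$ continuous on bounded sets. So for each $\delta>0$ there is a constant $c_\delta$, independent of $k$ and $t$, such that
\[
r_k\le\psca{u-Z_k,\phi'(y_k-Z_k)}+\delta+c_\delta\norm{Z_k-p}.
\]
We use this bound when $\psi_L(\sigma^k\omega)=1$, and the bound $r_k\le\norm{u-p}$ otherwise. With \eqref{local} this gives
\begin{align*}
\Lambda(r_k)\le{}&\norm{u-p}\int(1-\psi_L)\,d\mu+\frac ct\int|\psi_L\circ\sigma^M-\psi_L|\,d\mu\\
&+\delta+c_\delta\int_{\Omega_0}\norm{z_t-p}\,d\mu.
\end{align*}
Let $L\to\infty$. The second term tends to zero because $\Omega_0$ is shift-invariant. By \eqref{bad}, the limit of the first term is at most $\gamma\norm{u-p}$.

Next let $t\to0$. If $\mu(\Omega_0)>0$, the last integral tends to zero by Lemma \ref{lempath}, applied to the normalized restriction of $\mu$ to $\Omega_0$. Otherwise it is zero. Finally let $\delta\to0$.
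\end{proof}

The last lemma relies on two classical theorems. The Kirszbraun--Valentine theorem \cite{valentine} extends any nonexpansive mapping from a subset of a Hilbert space $H$ into $H$ to a nonexpansive mapping of all of $H$. The Mazur--Orlicz theorem \cite{mo} is used in the following form. Let $b_\iota\in H$, $c_\iota\in\R$ and $r\ge0$, and suppose that $\sum\lambda_\iota c_\iota\le r\norm{\sum\lambda_\iota b_\iota}$ for all finitely supported $\lambda\ge0$. Then some $y$ with $\norm y\le r$ satisfies $\psca{y,b_\iota}\ge c_\iota$ for all $\iota$.

\begin{lem}\label{lemext}
Let $(a_\iota,b_\iota)$ be a nonempty family of pairs in a separable Hilbert space $H$ such that
\[
\norm{a_\iota}=\norm{b_\iota},\qquad \psca{b_\iota,b_{\iota'}}\ge\psca{a_\iota,a_{\iota'}}\quad\text{for all }\iota,\iota'.
\]
For finitely supported $\lambda\ge0$ put $a_\lambda=\sum\lambda_\iota a_\iota$, $b_\lambda=\sum\lambda_\iota b_\iota$ and
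\[
E(\lambda)=\norm{b_\lambda}^2-\norm{a_\lambda}^2=\sum_{\iota,\iota'}\lambda_\iota\lambda_{\iota'}\big(\psca{b_\iota,b_{\iota'}}-\psca{a_\iota,a_{\iota'}}\big).
\]
Let $K$ be the set of norm limits of sequences $a_{\lambda^k}$ for which $E(\lambda^k)\to0$. Then there is a nonexpansive $S:H\to H$ with $S0=0$ such that
\[
\psca{Sx,b_\iota}\ge\psca{x,a_\iota}\quad\text{for all $x$ and $\iota$},\qquad \norm{Sx}<\norm x\quad\text{for all }x\notin K.
\]
\end{lem}

\begin{proof}
By hypothesis, $\norm{sb_\iota-s'b_{\iota'}}\le\norm{sa_\iota-s'a_{\iota'}}$ for $s,s'\ge0$. So $sa_\iota\mapsto sb_\iota$ is a well-defined nonexpansive mapping $S_0$ on a union of rays. Any nonexpansive extension $S$ of $S_0$ fixes $0$ and satisfies $\norm{Sx-sb_\iota}^2\le\norm{x-sa_\iota}^2$. Letting $s\to\infty$ gives $\psca{Sx,b_\iota}\ge\psca{x,a_\iota}$. If $K=H$, any such extension will do.

Otherwise fix $x\notin K$, so that $x\ne0$, and set
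\[
r=\sup\{\psca{x,a_\lambda}:\ \norm{b_\lambda}\le1\}.
\]
Since $\norm{a_\lambda}\le\norm{b_\lambda}$, we have $0\le r\le\norm x$. If $r=\norm x$, a maximizing sequence satisfies $a_{\lambda^k}\to x/\norm x$ and $E(\lambda^k)\to0$. After scaling, this contradicts $x\notin K$. So $r<\norm x$.

We have $\psca{x,a_\lambda}\le r\norm{b_\lambda}$ for all $\lambda$. The Mazur--Orlicz theorem gives $y$ with $\norm y\le r$ and $\psca{y,b_\iota}\ge\psca{x,a_\iota}$ for all $\iota$. Then $\norm{y-sb_\iota}\le\norm{x-sa_\iota}$ for all $s\ge0$. By the Kirszbraun--Valentine theorem, $S_0$ has a nonexpansive extension $S_x$ to $H$ with $S_xx=y$.

The open sets $\{x':\norm{S_xx'}<\norm{x'}\}$, for $x\notin K$, cover $H\setminus K$. By separability, those indexed by some sequence $x^1,x^2,\dots$ already cover it. The mapping $S=\sum_{k\ge1}2^{-k}S_{x^k}$ is a nonexpansive extension of $S_0$, and it satisfies $\norm{Sx}<\norm x$ for every $x\notin K$.
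\end{proof}

\end{document}
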